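# Expressing Matching Parentheses Grammars by Unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the expressiveness theorem for the grammar synthesizer GLADE: every generalized matching parentheses grammar is equivalent to a regular expression with some of its repetitions merged. The proof writes out each rule of the grammar once, nested in place, and observes that merging restores the grammar production by production. It applies to every grammar whose right-hand sides are all starred, and a small refinement shows that one seed input is enough.

**Keywords:** grammar synthesis; regular expressions

## 1. Introduction

GLADE, due to Bastani, Sharma, Aiken, and Liang [1], synthesizes a context-free grammar in two phases. The first generalizes seed inputs to a regular expression. The second introduces recursion by merging starred subexpressions. The main expressiveness result of [1], stated in its Section 5.4, is that such merges can represent every generalized matching parentheses grammar.

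The proof sketch in [1, Appendix D] gives each nonterminal its own summand. It chooses a spanning tree of the grammar's dependency graph, builds a context for each nonterminal from a path in that tree, and sums the resulting expressions. It must then argue that the contexts create no invalid strings, either before or after merging.

These contexts are unnecessary. If the rules are nested inside one another, with one copy of each, then the merged grammar is the original grammar together with some visibly redundant productions. Our contributions are:

- We prove the theorem by this direct identification, without using the shape of the parentheses (Section 5).
- We give one-paragraph proofs of the two expressiveness results for phase one, Propositions 4.2 and 4.3 of [1] (Section 4). The proof of the main theorem does not depend on them.
- We show that the expression can be chosen in the form that phase one produces, and can be reached from a single seed (Section 5.2). The sketch in [1] does not put its expression in this form.

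No result of [1] is assumed.

## 2. Problem Formulation

Regular expressions are built from letters using finite sums, finite products, and the star. The empty product is $\epsilon$ and the empty sum is $\emptyset$.

**Translation.** To turn an expression into a context-free grammar, give each occurrence $E$ of a subexpression a symbol $\langle E\rangle$. A letter is its own symbol. Every other occurrence gets a fresh nonterminal, with productions

$$
\begin{aligned}
\langle E_1+\dots+E_k\rangle&\to\langle E_1\rangle\mid\dots\mid\langle E_k\rangle,\\
\langle E_1\cdots E_k\rangle&\to\langle E_1\rangle\cdots\langle E_k\rangle,\\
\langle E^*\rangle&\to\epsilon\mid\langle E^*\rangle\langle E\rangle .
\end{aligned}
$$

The start symbol is the symbol of the whole expression. A *merge* is a pair of starred occurrences, and performing it identifies their nonterminals. We write $R/M$ for the translation of $R$ after performing a set $M$ of merges.

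The translation in [1, Section 5.1] treats stars in the same way, but groups sums and products differently. This affects only nonterminals that are never merged. Eliminating those by substitution gives the same productions in both versions, so $\mathcal L(R/M)$ is the same.

**Target grammars.** Let $B$ be an expression whose letters may include nonterminals. As in [1], the *rule* $S\to B^*$ abbreviates the productions of $B^*$, with $S$ as the name of $\langle B^*\rangle$. Thus $S$ generates the Kleene closure of the language generated by $\langle B\rangle$.

**Definition.** A *star grammar* $C$ over $\Sigma$ has start symbol $S_1$ and rules

$$S_i\to B_i^*\qquad(1\le i\le n),$$

where each $B_i$ is a regular expression over $\Sigma\cup\{S_1,\dots,S_n\}$. We write $L_i$ for the language that $S_i$ generates in $C$.

The *generalized matching parentheses grammars* of [1] are the star grammars with

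$$B_i=R_i\,(S_{i_1}+\dots+S_{i_{k_i}})^*\,R_i',$$

where $R_i$ and $R_i'$ are regular expressions over $\Sigma$. Given $C$, our goal is to find $R$ and $M$ with $\mathcal L(R/M)=\mathcal L(C)$.

## 3. Overview

As a running example, take two mutually recursive kinds of brackets:

$$S_1\to(\mathtt a\,(S_1+S_2)^*\,\mathtt b)^*,\qquad S_2\to(\mathtt c\,(S_1+S_2)^*\,\mathtt d)^*.$$

We expand each nonterminal once, tagging the new outer star with its index. We then fill the leftover occurrences with tagged placeholders, using $\mathtt{ab}\in L_1$ and $\mathtt{cd}\in L_2$.

| Step | Expression |
|---|---|
| Start | $S_1$ |
| Expand $S_1$ | $(\mathtt a\,(S_1+S_2)^*\,\mathtt b)^{*_1}$ |
| Expand $S_2$ | $(\mathtt a\,(S_1+(\mathtt c\,(S_1+S_2)^*\,\mathtt d)^{*_2})^*\,\mathtt b)^{*_1}$ |
| Fill | $(\mathtt a\,((\mathtt{ab})^{*_1}+(\mathtt c\,((\mathtt{ab})^{*_1}+(\mathtt{cd})^{*_2})^*\,\mathtt d)^{*_2})^*\,\mathtt b)^{*_1}$ |

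Merging stars with equal tags returns the two original rules, along with $S_1\to S_1\mathtt{ab}$ and $S_2\to S_2\mathtt{cd}$, which generate nothing new. Erasing the operators from the last row gives the seed $\mathtt{aabcabcddb}$.

## 4. Phase One: Regular Expressions

Phase one starts from a bracketed seed $[\alpha]_{\rm rep}$ and rewrites bracketed strings by the following steps [1, Section 4.1 and Figure 2]:

$$
\begin{aligned}
[\alpha_1\alpha_2\alpha_3]_{\rm rep}&\Rightarrow\alpha_1([\alpha_2]_{\rm alt})^*[\alpha_3]_{\rm rep}&&(\alpha_2\ne\epsilon),\qquad&[\alpha]_{\rm rep}&\Rightarrow\alpha,\\
[\alpha_1\alpha_2]_{\rm alt}&\Rightarrow[\alpha_1]_{\rm rep}+[\alpha_2]_{\rm alt}&&(\alpha_1,\alpha_2\ne\epsilon),\qquad&[\alpha]_{\rm alt}&\Rightarrow[\alpha]_{\rm rep}.
\end{aligned}
$$

Define a *term* inductively as a finite product, possibly empty, of letters and factors $(P_1+\dots+P_k)^*$, where $k\ge1$ and each $P_j$ is a nonempty term. Here *nonempty* means having at least one factor, so $\mathtt a^*$ is nonempty. By induction, a nonempty term contains a letter.

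Cutting a term at its first starred factor shows that the nonempty terms are exactly the expressions of the meta-grammar $\mathcal C_{\rm regex}$ of [1]:

$$T_{\rm rep}::=\beta\mid T_{\rm alt}^*\mid\beta T_{\rm alt}^*\mid T_{\rm alt}^*T_{\rm rep}\mid\beta T_{\rm alt}^*T_{\rm rep},\qquad T_{\rm alt}::=T_{\rm rep}\mid T_{\rm rep}+T_{\rm alt},$$

where $\beta$ is a nonempty string.

**Proposition 1.** *Every regular expression is equivalent to a finite sum of terms.*

This is Proposition 4.3 of [1], with $\epsilon$ allowed as a summand, as in Appendix B.2 of that paper. The proof is in Appendix A.1.

**Proposition 2.** *Let $P$ be a term, and let $\sigma(P)$ be the string of its letters, read from left to right. Then $\sigma(P)\in\mathcal L(P)$, and a sequence of phase one steps takes $[\sigma(P)]_{\rm rep}$ to $P$.*

This is Proposition 4.2 of [1] with an explicit seed. The proof is in Appendix A.2.

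## 5. Phase Two: Merges

### 5.1 Unfolding a Grammar

Let $C$ be a star grammar, and fix a word $w_j\in L_j$ for each $j$. The choice $w_j=\epsilon$ is always available. Starting from the expression $S_1$, construct $R$ and $M$ as follows:

1. **Expand.** While the expression contains some $S_i$ whose rule has not yet been used, replace one occurrence of $S_i$ by $B_i^*$, and tag this outer star with $i$.
2. **Fill.** Replace every remaining occurrence of a nonterminal $S_j$ by the placeholder $w_j^*$, tagged with $j$.
3. **Merge.** Pair each placeholder with the star from step 1 that has the same tag.

**Theorem 3.** *For every star grammar $C$, and in particular for every generalized matching parentheses grammar, this construction yields a regular expression $R$ over $\Sigma$ and merges $M$ such that $\mathcal L(R/M)=\mathcal L(C)$.*

The proof is in Appendix B.1.

### 5.2 A Single Seed

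Since phase two acts on the output of phase one, it is natural to require that phase one can reach $R$.

**Corollary 4.** *For every star grammar $C$, there are a term $R$ and merges $M$ such that $\mathcal L(R/M)=\mathcal L(C)$. Phase one steps reach $R$ from the single seed $\sigma(R)$, which belongs to $\mathcal L(C)$.*

The proof is in Appendix B.2.

## 6. Discussion

**Size.** With every $w_j=\epsilon$, the expression in Theorem 3 has size linear in that of $C$. Corollary 4 first multiplies out the right-hand sides, which can increase their size exponentially.

**Limitations.** Like the results of [1] that they reprove, these results concern what the steps can express. They do not assert that GLADE's greedy ordering selects the required steps.

## 7. Related Work

**The original proof.** The closest work is [1], and we know of no other proof of its theorem. The device of representing a nonterminal by a starred sample word, later merged with the star that defines it, comes from [1, Appendix D]. Our change is to nest the definitions in one expression, which removes the contexts, the sum over nonterminals, and the invariant maintained across merges. Our expansions implicitly trace a spanning tree, but the proof never examines that tree or its paths.

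**Merging in grammar inference.** Unfolding a finite structure into a tree and folding it back is a familiar idea. Dupont, Miclet, and Vidal [2] use it to describe the search space of regular inference. Kulkarni, Lemieux, and Sen [3] prove an existence theorem in the same spirit for ARVADA, whose merges act on parse tree labels and are not restricted to stars.

**Normal forms.** Multiplying out a regular expression is folklore; compare the union normal form discussed by Nagy [4]. It is also the first half of the proof in [1, Appendix B.2]. The second half of that proof removes $\epsilon$ from the language under each star. Proposition 1 avoids this step, because only summands that are literally $\epsilon$ need to be dropped. Proposition 2 is a forward version of the backward induction in [1, Appendix B.1].

## 8. Conclusion

The expressiveness of GLADE's merges rests on one property of matching parentheses grammars: every right-hand side is a star. Any such grammar can be unfolded into a regular expression, and merging folds it back.

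## A. Proofs for Phase One

### A.1 Proof of Proposition 1

We use induction on the expression. Letters and $\epsilon$ are terms, and $\emptyset$ is the empty sum. A sum of sums of terms is a sum of terms. So is a product of sums of terms, after multiplying out, because a product of terms is a term. Finally, deleting the empty terms from $(P_1+\dots+P_k)^*$ preserves its language. The result is a term if any summand remains, and is equivalent to $\epsilon$ otherwise. $\square$

### A.2 Proof of Proposition 2

We use induction on the size of $P$. If $P$ has no star, then $P=\sigma(P)$, and the step $[\alpha]_{\rm rep}\Rightarrow\alpha$ suffices. Otherwise, write $P=\beta(P_1+\dots+P_k)^*Q$, where $\beta$ is a string and $Q$ is a term, both possibly empty. Then

$$\sigma(P)=\beta\,\sigma(P_1)\cdots\sigma(P_k)\,\sigma(Q),$$

which lies in $\mathcal L(P)$ by induction. Each $\sigma(P_j)$ is nonempty. So one repetition step, $k-1$ alternation steps, and one step $[\alpha]_{\rm alt}\Rightarrow[\alpha]_{\rm rep}$ take $[\sigma(P)]_{\rm rep}$ to

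$$\beta\,\big([\sigma(P_1)]_{\rm rep}+\dots+[\sigma(P_k)]_{\rm rep}\big)^*\,[\sigma(Q)]_{\rm rep}.$$

Apply the induction hypothesis to each bracket. $\square$

## B. Proofs for Phase Two

### B.1 Proof of Theorem 3

Step 1 stops after at most $n$ expansions. By then, the rule of every nonterminal that has appeared has been used exactly once. Hence $M$ is well defined, and the unused rules are unreachable from $S_1$, so we may delete them from $C$.

Perform the merges, and give the name $S_i$ to the nonterminal shared by the stars tagged $i$. The start symbol is then $S_1$. In the copy of $B_i^*$ inside $R$, each letter $S_j$ was replaced by a star tagged $j$, whose symbol is again $S_j$. This copy therefore contributes exactly the productions of the rule $S_i\to B_i^*$. A placeholder $w_j^*$ contributes $S_j\to\epsilon\mid S_j\langle w_j\rangle$, where $\langle w_j\rangle$ generates only $w_j$. Thus $R/M$ is $C$ with extra productions of the form

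$$S_j\to S_j\,w_j .$$

Since $L_j$ is a Kleene closure containing $w_j$, we have $L_jw_j\subseteq L_j$. The languages generated in $C$ are therefore closed under the extra productions, which consequently derive no new strings. $\square$

### B.2 Proof of Corollary 4

If $\mathcal L(C)=\{\epsilon\}$, take $R=\epsilon$ and no merges. Otherwise, replace every $S_j$ with $L_j=\{\epsilon\}$ by $\epsilon$ and delete its rule. This changes none of the remaining languages, and lets us choose every $w_j$ nonempty.

By Proposition 1, with nonterminals treated as letters, write each $B_i$ as a sum of terms. Drop the empty terms, which does not change the language of $B_i^*$. At least one term remains, since $L_i\ne\{\epsilon\}$.

Now each $B_i^*$ and each $w_j^*$ is a term with a single factor. Substituting such a term for a letter of a term gives a term, so the expression $R$ of Theorem 3 is a term. By Proposition 2, phase one reaches $R$ from $\sigma(R)$. Since merging preserves derivations,

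$$\sigma(R)\in\mathcal L(R)\subseteq\mathcal L(R/M)=\mathcal L(C).\qquad\square$$
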